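\documentclass[a4paper]{scrartcl}
\usepackage{amsthm,amsmath,amssymb,xspace,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\yes}{\textbf{yes}\xspace}
\newcommand{\MBF}{\textup{MBF}\xspace}
\newcommand{\sparse}{\textsc{Sparse Solution}\xspace}
\newcommand{\SR}{\textup{(SR)}\xspace}
\newcommand{\containment}{\textup{NP}~$\subseteq$~\textup{coNP/poly}\xspace}
\newcommand{\noncontainment}{\textup{NP}~$\nsubseteq$~\textup{coNP/poly}\xspace}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\KL}{KL}
\xspaceaddexceptions{(}

\title{On Polynomial Kernels for Mixed-Integer Programs:
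Large Numbers, Randomness and Refutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether preprocessing can remove large coefficients from a mixed-integer
program. With the number of variables plus constraints as the parameter, binary
programs have polynomial kernels, while general integer programs have none unless
\containment. We treat programs with continuous variables under a stronger,
average-case hypothesis: for every $C$ there is a $k$ such that random $k$-CNF
formulas with $\nu$ variables and $\nu^C$ clauses cannot be refuted by
nondeterministic circuits of polynomial size. (A variant of Rudich's conjecture
for formulas may be used instead.) Under this hypothesis we prove two results.
First, feasibility of linear programs with binary and continuous variables has no
polynomial kernelization, even a randomized one. The same holds for linear
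complementarity and nonconvex quadratic programming. Second, deciding whether a
rational linear system has a sparse solution admits a randomized polynomial
kernelization but no deterministic one. So under this hypothesis, kernelization
cannot be derandomized in general.
\end{abstract}

\section{Introduction}\label{sec:intro}

An optimization problem with few variables and few constraints can still be large,
because its numbers can be long. This paper is about the extent to which
preprocessing can shorten them. The formal question is whether there is a
\emph{polynomial kernelization}: an efficient algorithm that turns a program with
$n$ variables and $m$ constraints into an equivalent one with $(n+m)^{\Oh(1)}$
bits.

For pure integer programs the answer is known. Kratsch~\cite{Kra13} proved that no
such algorithm exists unless \containment, and singled this out as a failure of
kernelization caused by the length of the numbers alone. His proof stores many
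instances in the digits of a few coefficients and reads off one digit with the help
of integer variables of huge range. Etscheid et al.~\cite{EKMR17} showed that the
huge range is essential. For binary variables, the coefficient reduction of Frank
and Tardos~\cite{FT87} gives a polynomial kernelization, and this extends to
polynomial constraints of constant degree.

\textbf{Mixed-binary programs.} A large part of applied integer programming falls
under neither result, since it combines binary decisions with continuous
quantities. In \textsc{Mixed-Binary Feasibility} (\MBF) we are given $m$ linear
equations and inequalities with integer coefficients in $n$ variables. Each
variable ranges over $\{0,1\}$ or over $\mathbb{R}$, and we ask for a solution.

Both of the above techniques break down for \MBF. The method of Frank and Tardos
preserves signs of \emph{linear} forms in the coefficients, whereas feasibility now
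depends on the signs of exponentially many determinants. On the other side, digits
can no longer be read off. However long its coefficients are, a mixed-binary
program defines one of only $2^{(n+m)^{\Oh(1)}}$ sets of feasible binary vectors
(Proposition~\ref{prop:count}). So a short description of this set always exists,
and a lower bound must show that it is hard to \emph{find}.

We show this under either one of the following hypotheses.
\begin{description}
\item[(H1)] For every $C$ there is a $k$ for which no nondeterministic circuits of
polynomial size do the following for all large $\nu$: they accept at least half of
the $k$-CNF formulas with $\nu$ variables and $\nu^C$ clauses, and no satisfiable
one.
\item[(H2)] For no $\varepsilon>0$ do nondeterministic circuits of size
$2^{\Oh(d)}$ do the following for all large $d$: they accept at least half of the
truth tables of functions on $d$ bits, and none that has a formula of size
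$2^{\varepsilon d}$.
\end{description}
Hypothesis (H1) is a nondeterministic assumption on random $k$-SAT in the line of
Feige~\cite{Fei02} and of Daniely and Shalev-Shwartz~\cite{DS16}. The short
refutations of~\cite{FKO06,GKM22} need $\nu^{k/2-\Oh(1)}$ clauses, while (H1) only
asks that the exponent be unbounded. Hypothesis (H2) is a variant for formulas of
Rudich's conjecture~\cite{Rud97} that there are no nondeterministic natural proofs
against circuits. Each of them implies \noncontainment. We do not obtain our lower
bounds from that weaker assumption.

\begin{theorem}\label{thm:mbf}
Assume \textup{(H1)} or \textup{(H2)}. Then \MBF($n+m$) has no polynomial
kernelization or compression, not even a randomized one with two-sided error.
\end{theorem}

Thus, under either hypothesis, the Frank--Tardos reduction has no counterpart for
mixed-binary programs, even if only the answer has to be preserved. The bound
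carries over to sparse programs, linear complementarity, nonconvex quadratic
programming, and the verification of ReLU networks (Section~\ref{sec:further}).

\textbf{Randomized kernels.} Some polynomial kernels were first found with
randomness, notably the one for \textsc{Odd Cycle Transversal}~\cite{KW14}. For
numbers, the standard example is Harnik and Naor's compression of \textsc{Subset
Sum} modulo a random prime~\cite{HN10}, for which a deterministic replacement was
found later~\cite{EKMR17}. Is such a replacement always possible? The composition
framework~\cite{BDFH09,BJK14,FS11} cannot give a negative answer, because its lower
bounds also hold for randomized kernels~\cite{Dru15}.

We separate the two notions by a classical NP-complete
problem~\cite[MP5]{GJ79}. In \sparse we are given $A\in\Z^{m\times n}$, $b\in\Z^m$
and $k\le n$, and we ask whether $Ay=b$ has a rational solution with at most $k$
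nonzero entries.

\begin{theorem}\label{thm:sparse}
\sparse($n+m$) has a randomized polynomial kernelization. If \textup{(H1)} or
\textup{(H2)} holds, then it has no deterministic polynomial kernelization or
compression.
\end{theorem}

We know of no earlier separation of this kind for a natural problem under a general
hardness assumption. The closest work is that of Ilango~\cite{Ila25}, who showed
that Rudich's conjecture refutes the Oracle Derandomization Hypothesis of Fortnow
and Santhanam~\cite{FS11}. That result rules out one general approach to
derandomization, whereas Theorem~\ref{thm:sparse} rules out every deterministic
kernel for one problem. Table~\ref{tab:overview} gives an overview.

\begin{table}[t]
\centering
\begin{tabular}{|l||l|l|}
\hline
parameter $n+m$ & deterministic & randomized\\
\hline\hline
binary variables & PK \cite{EKMR17} & PK\\ \hline
\sparse & \textbf{no PK$^*$ (Theorem~\ref{thm:sparse})}
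        & \textbf{PK (Theorem~\ref{thm:sparse})}\\ \hline
binary and real variables & \textbf{no PK$^*$ (Theorem~\ref{thm:mbf})}
        & \textbf{no PK$^*$ (Theorem~\ref{thm:mbf})}\\ \hline
integer variables & no PK$^\dagger$ \cite{Kra13}
        & no PK$^\dagger$ \cite{Dru15,Kra13}\\ \hline
\end{tabular}
\caption{\label{tab:overview}Polynomial kernels (PK). Entries marked $*$ assume
(H1) or (H2), and entries marked $\dagger$ assume \noncontainment.}
\end{table}

\textbf{The method.} Both lower bounds use one construction
(Section~\ref{sec:generator}). A small mixed-binary program generates a few very
long integers, and it is hard to certify that a random integer is not among them.
By Chinese remaindering, a small program can evaluate many Boolean formulas at once
modulo a large number $M$. It cannot, however, \emph{reduce} the result modulo $M$,
which is the step for which an integer variable of huge range would be needed. We
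hide the unwanted quotient instead, by adding $M$ times a shorter number that is
generated in the same way. Each such step lengthens the number only by a small
factor. But the costs of the steps add up while the factors multiply, so programs
of one fixed polynomial size reach every polynomial length.

The analysis borrows several known ideas: hybrid arguments (see~\cite{TZ24} for
nondeterministic ones), the covering argument of~\cite{FS11}, Drucker's use of
statistical distance against compression~\cite{Dru15}, and the hardness of
comparing numbers by one-way communication~\cite{MNSW98}.

\section{Preliminaries}\label{sec:prelim}

We write $\Z_Q=\{0,\dots,Q-1\}$, and logarithms are binary. The statistical
distance of two distributions is denoted by $\Delta$.

A \emph{polynomial compression} of a parameterized problem is a polynomial-time
algorithm $f$ together with a target language. The length of $f(I)$ is bounded by a
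polynomial in the parameter of $I$, and $f(I)$ is in the target language if and
only if $I$ is \yes. A \emph{randomized} compression obeys the same bounds but has
to be correct only with probability $2/3$ on each instance. A \emph{kernelization}
is a compression of a problem into itself. Our lower bounds also hold when $f$ is a
family of circuits of polynomial size.

A \emph{nondeterministic circuit} accepts an input if some assignment to its
witness bits makes it output one. A \emph{branching program of size $\sigma$} has
nodes $1,\dots,\sigma$ and Boolean variables $s_1,\dots,s_\sigma$. It starts at
node $1$, and nodes $\sigma-1$ and $\sigma$ are sinks with values $0$ and $1$. Every
other node reads a variable and has, for each of its two values, a successor with a
larger number. Every $\{\wedge,\vee,\neg\}$-formula in these variables with at most
$\sigma-2$ leaves is computed by such a program.

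We derive both theorems through refutation with random right-hand sides, a task
introduced by Vadhan~\cite{Vad17}.

\begin{definition}\label{def:sr}
A \emph{system} of length $L$ is a list $G=(F_1,\dots,F_L)$ of branching programs of
size $\sigma$, and $G(s)\in\{0,1\}^L$ is the list of their values on $s$. A
\emph{refuter} is a nondeterministic circuit that rejects $(G,G(s))$ for all $G$ and
$s$. Its \emph{success} at $G$ is the fraction of $w\in\{0,1\}^L$ for which it
accepts $(G,w)$. We denote by \SR the following statement about short refutations:
\begin{quote}
There is an integer $C$ such that, for all large $\sigma$, some refuter of size
$\sigma^{\Oh(1)}$ has success at least $9/10$ at every system of length $\sigma^C$.
\end{quote}
\end{definition}

The next proposition adapts standard reductions; its proof is in
Appendix~\ref{app:prelim}. Given it, we only need to show that the compressions in
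question imply \SR.

\begin{proposition}\label{prop:sr}
If \SR holds, then \textup{(H1)} and \textup{(H2)} are both false.
\end{proposition}

We use two tools for building nondeterministic circuits. The first is the usual
argument for $\mathrm{AM}\subseteq\mathrm{NP/poly}$.

\begin{lemma}\label{lem:sample}
Let $R(x,\omega)$ be a nondeterministic circuit, let $\omega$ have any distribution,
and let $\alpha\ge0$ and $\delta>0$. Put
$a(x)=\Pr_\omega[R\text{ accepts }(x,\omega)]$. Some nondeterministic circuit of
size polynomial in $|R|$ and $1/\delta$ rejects all $x$ with $a(x)\le\alpha$ and
accepts all $x$ with $a(x)\ge\alpha+\delta$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound, there is a list of $\Oh(|x|/\delta^2)$
values of $\omega$ on which, for every $x$, the frequency of acceptance differs from
$a(x)$ by less than $\delta/2$. The new circuit contains this list and guesses
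witnesses for at least an $\alpha+\delta/2$ fraction of it.
\end{proof}

The second tool holds because distinguishing $\Delta\ge\alpha$ from $\Delta\le\beta$
is in SZK for constants with $\alpha^2>\beta$~\cite{SV03}, and
$\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}$~\cite{AH91,For89}.

\begin{theorem}[\cite{AH91,For89,SV03}]\label{thm:sd}
There are nondeterministic circuits of polynomial size that take two Boolean
circuits as input and behave as follows. They accept if the two output
distributions, on uniformly random inputs, have statistical distance at most
$1/100$. They reject if the distance is at least $1/4$.
\end{theorem}

\section{Generating long integers with few variables}\label{sec:generator}

This section contains the construction behind both lower bounds. We describe it in
a model whose only nonlinear operation is multiplication by an input bit.

\begin{definition}
A \emph{switching program} with inputs $z_1,\dots,z_r\in\{0,1\}$ and $\gamma$ gates
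is a sequence of assignments
\[
y_i=z_{v(i)}\cdot\Lambda_i(y_1,\dots,y_{i-1})\qquad(i=1,\dots,\gamma)
\]
with output $\Lambda_{\gamma+1}(y_1,\dots,y_\gamma)$. Here
$\Lambda_i(y)=c_{i0}+\sum_{1\le h<i}c_{ih}y_h$ has integer coefficients.
\end{definition}

\textbf{Parameters.} Fix an integer $K\ge2$, and let $\sigma$ be sufficiently large
in terms of $K$. We call a computation \emph{efficient} if it has circuits of size
$\sigma^{\Oh(1)}$, where the exponent may depend on $K$. Numbers that depend only on
$\sigma$ and $K$ are built into these circuits.

Let $\ell=\sigma^K$, and fix distinct primes $p_1,\dots,p_\ell$ between $2^\sigma$
and $2^{\sigma+1}$. Starting from $N_0=2\sigma$ and $Q_0=2^{2\sigma^2}$, define
\[
\ell_j=\Bigl\lfloor\frac{N_{j-1}}{2\sigma}\Bigr\rfloor,\qquad
N_j=N_{j-1}+\ell_j,\qquad M_j=p_1\cdots p_{\ell_j},\qquad Q_j=Q_{j-1}M_j
\]
for $j=1,\dots,J$, where $J$ is the first index with $N_J\ge\sigma^K$. Then
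$1\le\ell_j\le\ell$ and $N_J\le2\sigma^K$, and
$2^{\sigma N_j}\le Q_j\le2^{(\sigma+1)N_j}$. Since $\ell_j\ge N_{j-1}/(4\sigma)$,
the value $N_j$ at least doubles every $4\sigma$ steps. With $Q=Q_J$ we get
\begin{equation}\label{eq:param}
J\le4\sigma\lceil K\log\sigma\rceil\le\sigma^2
\qquad\text{and}\qquad
\sigma^{K+1}\le\log Q\le4\sigma^{K+1}.
\end{equation}

A \emph{block} is a system of length $L=2\sigma\ell$. We index its programs as
$F_{i,h}$ with $1\le i\le\ell$ and $0\le h<2\sigma$. For $w\in\{0,1\}^L$, let
$\res_j(w)\in\Z_{M_j}$ be the number with
\[
\res_j(w)\equiv\sum_{h=0}^{2\sigma-1}2^hw_{i,h}\pmod{p_i}
\qquad\text{for all }i\le\ell_j.
\]
A uniform element of $\Z_{4^\sigma}$, taken modulo $p_i$, is within distance
$p_i/4^\sigma$ of uniform. So for uniform $w$, the number $\res_j(w)$ is within
distance $\ell\,2^{1-\sigma}$ of uniform on $\Z_{M_j}$.

Our first lemma computes this number, up to a multiple of $M_j$, with a number of
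gates that does not depend on $K$.

\begin{lemma}\label{lem:pack}
Given $j\in\{1,\dots,J\}$ and a block $G$, one can efficiently construct a switching
program with input $s\in\{0,1\}^\sigma$ and $2\sigma^4$ gates whose output
$P_j(G,s)$ satisfies
\[
P_j(G,s)\equiv\res_j(G(s))\pmod{M_j}\qquad\text{and}\qquad0\le P_j(G,s)<Q_j.
\]
\end{lemma}

\begin{proof}
For a branching program $F$, let $T^F(s)$ be the $\sigma\times\sigma$ zero-one
matrix that sends each node to its successor under $s$ and each sink to itself. Then
$F(s)$ is the $(1,\sigma)$ entry of $T^F(s)^\sigma$. Every entry of $T^F(s)$ is one
of $0$, $1$, $s_v$, $1-s_v$. Hence $T^F(s)=T^F_0+\sum_{v=1}^\sigma s_vT^F_v$ for
integer matrices $T^F_v$.

By the Chinese Remainder Theorem there are matrices $T_{h,v}$ with entries in
$\Z_{M_j}$ such that $T_{h,v}\equiv T^{F_{i,h}}_v\pmod{p_i}$ for all $i\le\ell_j$.
Over the integers, define
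\[
T_h(s)=T_{h,0}+\sum_{v=1}^\sigma s_vT_{h,v},\qquad
P_j(G,s)=\sum_{h=0}^{2\sigma-1}2^h\bigl(T_h(s)^\sigma\bigr)_{1,\sigma}.
\]
Modulo $p_i$, this sum is $\sum_h2^hF_{i,h}(s)$, which gives the congruence. The
matrices $T_h(s)$ are nonnegative and have row sums at most $2\sigma^2M_j$. Using
$M_j\le2^{(\sigma+1)\ell_j}$ and $8\sigma^2\le2^{\sigma-1}$, we obtain
\[
0\le P_j(G,s)<(8\sigma^2M_j)^\sigma\le2^{2\sigma^2\ell_j}
\le2^{\sigma N_{j-1}}\le Q_j.
\]

It remains to count gates. Fix $h$, and let $u_a$ be the first row of $T_h(s)^a$.
Then
\[
u_{a+1}=u_aT_{h,0}+\sum_{v=1}^\sigma(s_vu_a)T_{h,v}.
\]
If the entries of $u_a$ are affine forms in earlier gates, then $\sigma^2$ new gates
provide the entries of all vectors $s_vu_a$, and the entries of $u_{a+1}$ are again
affine forms. Their coefficients are entries of products of at most $\sigma$ matrices
$T_{h,v}$, so they are efficiently computable. There are $\sigma$ steps for each of
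the $2\sigma$ values of $h$.
\end{proof}

Now let $\G=(G_1,\dots,G_J)$ be a tuple of blocks. For $z=(x,s^1,\dots,s^J)$, with
$x\in\Z_{Q_0}$ written in binary and $s^j\in\{0,1\}^\sigma$, put
\begin{equation}\label{eq:X}
X_\G(z)=\frac Q{Q_0}\,x+\sum_{j=1}^J\frac Q{Q_j}\,P_j(G_j,s^j),
\qquad
S(\G)=\{X_\G(z)\bmod Q: z\}.
\end{equation}
By Lemma~\ref{lem:pack} and~\eqref{eq:param}, we can efficiently construct a
switching program for $X_\G$ with at most $2\sigma^3$ inputs and at most $3\sigma^6$
gates. Moreover,
\begin{equation}\label{eq:size}
0\le X_\G(z)<(J+1)Q\qquad\text{and}\qquad|S(\G)|\le2^{2\sigma^3}.
\end{equation}
In particular, the one reduction modulo $Q$ in~\eqref{eq:X} has a small quotient,
which binary variables can hold.

The set $S(\G)$ is a tiny part of $\Z_Q$. The next lemma shows that it is
nevertheless hard to certify that a number lies outside it.

\begin{lemma}\label{lem:main}
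Suppose that for some $K\ge2$ and all large $\sigma$ there is a nondeterministic
circuit $D$ of size $\sigma^{\Oh(1)}$ such that, for every tuple $\G$,
\begin{enumerate}
\item $D$ rejects $(\G,g)$ for all $g\in S(\G)$, and
\item $D$ accepts $(\G,g)$ for at least half of all $g\in\Z_Q$.
\end{enumerate}
Then \SR holds.
\end{lemma}

\begin{proof}
Let $\delta=1/(8\sigma^2)$, and let $\mu$ be any distribution on blocks. We first
build a refuter $R_\mu$ for blocks that has success at least $\delta$ on a set of
$\mu$-measure at least $\delta$. Its size will be $\sigma^{\Oh(1)}$, independently of
$\mu$.

\textbf{Construction.} For $0\le j\le J$, a \emph{$j$-suffix} is a sequence
$\pi=(G_{j+1},s^{j+1},\dots,G_J,s^J)$ of blocks and inputs. Write
$c(\pi)=\sum_{i>j}(Q/Q_i)P_i(G_i,s^i)$. Let $\acc_j(\pi)$ be the probability that $D$
accepts
\begin{equation}\label{eq:hybrid}
\Bigl((G_1,\dots,G_J),\ \bigl(\tfrac Q{Q_j}U+c(\pi)\bigr)\bmod Q\Bigr),
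\end{equation}
where $G_1,\dots,G_j$ are drawn from $\mu$ and $U$ is uniform in $\Z_{Q_j}$, all
independently. Let $V_j$ be the maximum of $\acc_j(\pi)$ over all $j$-suffixes.

For $j=0$ the number in~\eqref{eq:hybrid} lies in $S(\G)$, so $V_0=0$. For $j=J$ it is
uniform in $\Z_Q$, so $V_J\ge1/2$. Hence there is a $j\ge1$ with
\[
V_j-V_{j-1}\ge\frac1{2J}\ge4\delta.
\]
Fix this $j$ and a $j$-suffix $\pi$ that attains $V_j$.

For a block $G$ and $\xi\in\Z_{M_j}$, let $\beta(G,\xi)$ be the probability that $D$
accepts~\eqref{eq:hybrid} when $G_j=G$ and $U=M_jU'+\xi$. The probability is over
$G_1,\dots,G_{j-1}$ drawn from $\mu$ and a uniform $U'\in\Z_{Q_{j-1}}$.
Lemma~\ref{lem:sample}, with $\omega=(G_1,\dots,G_{j-1},U')$, gives a nondeterministic
circuit $R_\mu$ that
\begin{itemize}
\item rejects $(G,w)$ if $\beta(G,\res_j(w))\le V_{j-1}$, and
\item accepts $(G,w)$ if $\beta(G,\res_j(w))\ge V_{j-1}+\delta$.
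\end{itemize}

\textbf{Soundness.} Let $G$ be any block, not necessarily in the support of $\mu$, and
let $s\in\{0,1\}^\sigma$. Then $(G,s,\pi)$ is a $(j-1)$-suffix. The number given to
$D$ in the definition of $\acc_{j-1}(G,s,\pi)$ is
\[
\Bigl(\frac Q{Q_j}\bigl(M_jU'+P_j(G,s)\bigr)+c(\pi)\Bigr)\bmod Q
\]
with $U'$ uniform in $\Z_{Q_{j-1}}$. It depends only on $M_jU'+P_j(G,s)$ modulo $Q_j$.
By Lemma~\ref{lem:pack}, that residue is uniform among the elements of $\Z_{Q_j}$
congruent to $\res_j(G(s))$ modulo $M_j$. The quotient of $P_j(G,s)$ by $M_j$ has thus
disappeared, and
\[
\beta\bigl(G,\res_j(G(s))\bigr)=\acc_{j-1}(G,s,\pi)\le V_{j-1}.
\]
So $R_\mu$ rejects $(G,G(s))$, and it is a refuter.

\textbf{Completeness.} For $G$ drawn from $\mu$ and uniform $\xi$, the mean of
$\beta(G,\xi)$ is $V_j$. Replacing $\xi$ by $\res_j(w)$ for uniform $w$ changes the
mean by at most $\ell\,2^{1-\sigma}\le\delta$, so it remains at least
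$V_{j-1}+3\delta$. As $\beta\le1$, we have $\beta(G,\res_j(w))\ge V_{j-1}+\delta$ with
probability at least $2\delta$. The mean success of $R_\mu$ is therefore at least
$2\delta$, and the blocks at which its success is at least $\delta$ have measure at
least $\delta$.

\textbf{Covering all systems.} Call a block \emph{covered} if one of the refuters
built so far has success at least $\delta$ at it. We repeatedly apply the construction
to the uniform distribution on the uncovered blocks. There are $2^{\sigma^{\Oh(1)}}$
blocks, and each round covers at least a $\delta$ fraction of those that remain. So
all blocks are covered after $\sigma^{\Oh(1)}$ rounds. The disjunction of the
resulting circuits is a refuter $R$ with success at least $\delta$ at every block.

Finally, a system of length $\sigma^{K+5}$ contains $\sigma^3$ disjoint blocks. Accept
if $R$ accepts one of them together with its part of the right-hand side. This is a
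refuter. The parts of a uniform right-hand side are independent, so its success is at
least $1-(1-\delta)^{\sigma^3}\ge1-e^{-\sigma/8}\ge9/10$.
\end{proof}

\section{A kernel lower bound for mixed-binary programs}\label{sec:mbf}

We now prove Theorem~\ref{thm:mbf}. Testing whether a given number \emph{equals} an
element of $S(\G)$ would not be enough, since equality can be checked modulo a random
prime. Our programs test whether the number is \emph{close} to a shifted element of
$S(\G)$, at any one of many scales. A short output cannot retain information about all
of these scales.

\begin{lemma}\label{lem:mbf}
If \MBF($n+m$) has a randomized polynomial compression, then \SR holds.
\end{lemma}

\begin{proof}
Let $f$ be the compression, and let $c\ge1$ be an integer such that its output has
length at most $(n+m)^c$. We use Section~\ref{sec:generator} with $K=7c+5$. Let
$B=2^{3\sigma^3}$, and let $t$ be the power of two with
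$\sigma^{7c+1}\le t<2\sigma^{7c+1}$. By~\eqref{eq:param} we have $B^{t+1}\le Q$ and
$J+1\le t$.

\textbf{Construction.} Let $\G$ be a tuple of blocks, $\rho\in\Z_{B^{t+1}}$, and
$\theta\in\Z_Q$. We build an instance $I(\G,\rho,\theta)$ of \MBF that is \yes if and
only if
\begin{equation}\label{eq:yes}
(\theta-g'-i\rho)\bmod Q<B^i\qquad\text{for some }g'\in S(\G)\text{ and }i\in\Z_t.
\end{equation}
The binary variables are the bits of $z$, of $i\in\Z_t$, and of a quotient
$q\in\Z_{4t}$. We impose
\begin{equation}\label{eq:window}
0\le\theta-X_\G(z)-i\rho+qQ\le B^i-1.
\end{equation}
By~\eqref{eq:size}, the value $\theta-X_\G(z)-i\rho$ lies strictly between $-2tQ$ and
$Q$. So~\eqref{eq:window} has a solution exactly when~\eqref{eq:yes} holds.

The nonlinear terms in~\eqref{eq:window} are $X_\G(z)$ and $B^i$. The first has a
switching program with at most $3\sigma^6$ gates. For the second we multiply up the
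factors of $B^i=\prod_a\bigl(1+i_a(B^{2^a}-1)\bigr)$, where the $i_a$ are the bits of
$i$, as in~\cite[Lemma~1]{Kra13}. This takes $\log t$ gates. If a switching program has
$\gamma$ gates and coefficients of absolute value at most $\Gamma$, then by induction
all values $\Lambda$ entering its gates satisfy $|\Lambda|\le W:=(1+\Gamma)^\gamma$. A
gate $y=z_v\Lambda$ is therefore expressed exactly by a real variable $y$ with
\[
-Wz_v\le y\le Wz_v,\qquad -W(1-z_v)\le y-\Lambda\le W(1-z_v).
\]
The instance is efficiently computable and has $n+m=\Oh(\sigma^6)\le\sigma^7$. So we may
encode the output of $f$ on it by exactly $\kappa=\sigma^{7c}+1$ bits.

Given $\G$ and $g\in\Z_Q$, we define two distributions. Choose $\rho\in\Z_{B^{t+1}}$,
$i\in\Z_t$ and $e,e'\in\Z_B$ uniformly and independently, and then choose
$u\in\Z_{B^i}$ uniformly. Put
\[
\theta^+=(g+i\rho+u)\bmod Q,\qquad
\theta^-=\bigl(g+i\rho+u+B^i(e'-e)\bigr)\bmod Q.
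\]
Let $Z^\pm_g$ be the distribution of $\bigl(\rho,i,f(I(\G,\rho,\theta^\pm))\bigr)$. All
random choices are from sets whose sizes are powers of two, so exact sampling circuits
for $Z^+_g$ and $Z^-_g$ are efficiently computable from $(\G,g)$. Let $D$ apply
Theorem~\ref{thm:sd} to these two circuits. We verify the two conditions of
Lemma~\ref{lem:main}.

\textbf{Soundness.} Let $g\in S(\G)$. Then $I(\G,\rho,\theta^+)$ is always \yes. For
$\theta^-$, condition on $i$, and fix $g'\in S(\G)$ and $i'\in\Z_t$. We bound the
probability that $(\theta^--g'-i'\rho)\bmod Q<B^{i'}$.
\begin{itemize}
\item If $i'=i$, fix all choices except $e'$. Since $B^{i+1}\le Q$, the $B$ possible
values of $\theta^-$ have pairwise cyclic distance at least $B^i$. At most one of them
qualifies, so the probability is at most $1/B$.
\item If $i'\ne i$, fix all choices except $\rho$. Then $(i-i')\rho$ must fall into one
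of at most $B^t$ residue classes modulo $Q$. Each class arises from at most
$|i-i'|<t$ values $\rho\in\Z_Q$. So the probability is at most $tB^t/B^{t+1}=t/B$.
\end{itemize}
By~\eqref{eq:size}, the instance $I(\G,\rho,\theta^-)$ is \yes with probability at most
$2^{2\sigma^3}t^2/B\le1/12$. The output of $f$ is thus in the target language with
probability at least $2/3$ under $Z^+_g$, and at most $1/3+1/12$ under $Z^-_g$. Hence
$\Delta(Z^+_g,Z^-_g)\ge1/4$, and $D$ rejects.

\textbf{Completeness.} Fix $\G$ and, for now, $\rho$. In what follows, arguments are
taken modulo $Q$. For $x\in\Z_Q$ and $0\le i\le t$, let $\mu_i(x)$ be the distribution
of $f(I(\G,\rho,x+u))$ for uniform $u\in\Z_{B^i}$. Let $H_i\in[0,\kappa]$ be the entropy
of $\mu_i(x)$, averaged over uniform $x$. For $i<t$ we have
$\mu_{i+1}(x)=\E_e\,\mu_i(x+B^ie)$, and $x+B^ie$ is uniform if $x$ is. This gives the
following identity for the Kullback--Leibler divergence:
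\[
\E_{x,e}\KL\bigl(\mu_i(x+B^ie)\,\big\|\,\mu_{i+1}(x)\bigr)=H_{i+1}-H_i.
\]
The right-hand sides add up to at most $\kappa$. By Pinsker's inequality and concavity
of the square root,
\begin{equation}\label{eq:pinsker}
\E_{i,x,e}\,\Delta\bigl(\mu_i(x+B^ie),\mu_{i+1}(x)\bigr)\le\sqrt{\kappa/t}
\le\sqrt{2/\sigma}.
\end{equation}

Now condition both experiments on $\rho$, $i$ and $e$, and put $x=g+i\rho-B^ie$. The
output of $f$ then has distribution $\mu_i(x+B^ie)$ in $Z^+_g$ and distribution
$\mu_{i+1}(x)$ in $Z^-_g$. For uniform $g$, the number $x$ is uniform and independent of
$(\rho,i,e)$. By convexity of $\Delta$ and~\eqref{eq:pinsker},
\[
\E_g\,\Delta(Z^+_g,Z^-_g)\le\sqrt{2/\sigma}\le1/200.
\]
By Markov's inequality the distance is at most $1/100$ for at least half of all $g$,
and $D$ accepts these. Lemma~\ref{lem:main} now yields \SR.
\end{proof}

Theorem~\ref{thm:mbf} follows from Lemma~\ref{lem:mbf} and Proposition~\ref{prop:sr}.

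\section{Randomized and deterministic kernels for Sparse Solution}\label{sec:sparse}

This section proves Theorem~\ref{thm:sparse}. The upper bound is unconditional and
applies the fingerprinting idea of~\cite{HN10} to minors.

\begin{lemma}\label{lem:kernel}
\sparse($n+m$) has a randomized polynomial kernelization with error probability
$2^{-\Omega(n)}$.
\end{lemma}

\begin{proof}
Let $N$ be the length of the input. If $N\ge2^n$, or if $n$ is below a suitable
constant, we solve the instance by trying all supports. Otherwise we draw a uniformly
random prime $p<2^{4n}$ by rejection sampling, which fails with probability
$2^{-\Omega(n)}$ after polynomially many attempts. We reduce $A$ and $b$ modulo $p$.

Over any field, the instance is \yes if and only if $A_T$ and $[A_T\mid b]$ have equal
rank for some set $T$ of at most $k$ columns. For every $T$, fix a nonzero minor of
maximum order in each of these two integer matrices (the empty minor is $1$). Each
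minor has absolute value at most $2^N$, and hence at most $N$ prime divisors. So at
most $2^{n+1}N<2^{2n+1}$ primes change any of the ranks. There are at least
$2^{4n}/(4n)$ primes to choose from, so the answer over $\mathbb{F}_p$ is correct with
probability $1-2^{-\Omega(n)}$.

The reduced instance has $\Oh(n^2m)$ bits, and the problem over $\mathbb{F}_p$, with $p$
as part of the input, is in NP. Since \sparse is NP-complete, a polynomial-time
reduction takes us back to an instance of \sparse of size $(n+m)^{\Oh(1)}$
(cf.~\cite{BTY11}).
\end{proof}

For the lower bound we have to express switching programs without inequalities. An
exact simulation is not needed. It suffices that the program's outputs are accepted
and that few other values are.

\begin{lemma}\label{lem:encode}
Given a switching program with $r\ge1$ inputs and $\gamma\ge1$ gates, and an integer
$\theta$, one can compute in polynomial time an instance $I(\theta)$ of \sparse with
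$n+m=\Oh(r\gamma)$. The set $Y$ of all $\theta$ for which $I(\theta)$ is \yes contains
every output of the program, and $|Y|\le2^{r+2\gamma}$.
\end{lemma}

\begin{proof}
\textbf{Construction.} Let $\Gamma\ge1$ bound the absolute values of the coefficients
$c_{ih}$, and let $\eta=(\gamma\Gamma)^{\gamma+1}+2$. For each input $v$ and each
$e\in\{0,\dots,\gamma\}$ we use variables $a_{v,e}$ and $a'_{v,e}$. For each gate $i$ we
use variables $u_i$ and $u'_i$. With the abbreviations $z_v=a_{v,0}$ and
$y_i=u_i-\eta^iz_{v(i)}$, the equations are
\begin{align}
a_{v,e}=z_v,\qquad a_{v,e}+a'_{v,e}&=1&&\text{for all }v,e,\label{eq:bits}\\
u_i+u'_i&=\eta^i+\Lambda_i(y)&&\text{for }i=1,\dots,\gamma,\label{eq:split}\\
\Lambda_{\gamma+1}(y)&=\theta.\label{eq:out}
\end{align}
We allow $k=r(\gamma+1)+\gamma$ nonzero variables.

\textbf{Completeness.} Given $z\in\{0,1\}^r$, process the gates in order. Put the value
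$\eta^i+\Lambda_i(y)$ into $u_i$ if $z_{v(i)}=1$ and into $u'_i$ otherwise, and set the
other variable to zero. Then $y_i=z_{v(i)}\Lambda_i(y)$, and at most $k$ variables are
nonzero. So the output on $z$ belongs to $Y$.

\textbf{Counting the accepted values.} Consider any solution with at most $k$ nonzero
variables. By~\eqref{eq:bits}, each $v$ accounts for $\gamma+1$ nonzero variables if
$z_v\in\{0,1\}$, and for twice as many otherwise. So $z$ is binary, and at most $\gamma$
of the variables $u_i,u'_i$ are nonzero. For fixed $z$, the equations~\eqref{eq:split}
read
\[
u_i+u'_i-\sum_{1\le h<i}c_{ih}u_h=d_i,\qquad\text{where}\quad
d_i=\eta^i+c_{i0}-\sum_{1\le h<i}c_{ih}z_{v(h)}\eta^h.
\]
Their $\gamma\times2\gamma$ matrix contains an identity matrix, and its entries have
absolute value at most $\Gamma$.

We claim that $d$ lies in no proper subspace spanned by columns of this matrix. Such a
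subspace is contained in a hyperplane spanned by $\gamma-1$ columns. By Cramer's rule,
this hyperplane has an integer normal vector $\lambda\ne0$ with entries of absolute
value at most $(\gamma\Gamma)^\gamma$. Let $i$ be the largest index with
$\lambda_i\ne0$. Then
\[
\lambda^Td=\lambda_i\eta^i+\sum_{h=0}^{i-1}\zeta_h\eta^h
\qquad\text{with}\quad|\zeta_h|\le(\gamma\Gamma)^{\gamma+1}=\eta-2.
\]
The last sum has absolute value less than $\eta^i$. So $\lambda^Td\ne0$, which proves
the claim.

It follows that the columns of the nonzero variables among $u,u'$ span
$\mathbb{Q}^\gamma$. There are at most $\gamma$ of them, so they form a basis. Hence $z$
and the support of $(u,u')$ determine the solution, and by~\eqref{eq:out} they determine
$\theta$. There are at most $2^r\cdot2^{2\gamma}$ such choices.
\end{proof}

\begin{lemma}\label{lem:det}
If \sparse($n+m$) has a deterministic polynomial compression, then \SR holds.
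\end{lemma}

\begin{proof}
Let $f$ be the compression, with output length at most $(n+m)^c$ for an integer $c\ge1$.
We use Section~\ref{sec:generator} with $K=10c$.

\textbf{Construction.} Given $\G$, consider the function $X_\G(z)-qQ$, where $q$ is a
number with $\sigma$ bits. It has a switching program with at most $3\sigma^3$ inputs and
$4\sigma^6$ gates. By~\eqref{eq:size}, its outputs include all of $S(\G)$.
Lemma~\ref{lem:encode} gives instances $I(\G,\theta)$ with $n+m\le\sigma^{10}$ and a set
$Y\supseteq S(\G)$ of accepted values with $|Y|\le2^{9\sigma^6}$.

For a prime $p$, call $g\in\Z_Q$ \emph{$p$-paired} if there is a $g'\in\Z_Q$ with
\[
g'\ne g,\qquad g'\equiv g\pmod p,\qquad f(I(\G,g'))=f(I(\G,g)).
\]
A nondeterministic circuit with input $(\G,g,p)$ can check this by guessing $g'$. Let $p$
be a uniformly random prime below $2^{\sigma^7}$. Lemma~\ref{lem:sample} gives a circuit
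$D$ that rejects $(\G,g)$ if $g$ is $p$-paired with probability at most $1/4$, and
accepts if the probability is at least $1/2$.

\textbf{Soundness.} Let $g\in S(\G)$ be $p$-paired with $g'$. Since $I(\G,g)$ is \yes and
the two compressed instances coincide, we have $g'\in Y$. So $p$ divides one of at most
$|Y|$ nonzero integers of absolute value less than $Q$. This holds for at most
$|Y|\log Q\le2^{10\sigma^6}$ primes, which is less than a quarter of the primes below
$2^{\sigma^7}$. Hence $D$ rejects.

\textbf{Completeness.} For fixed $p$, the pair $\bigl(f(I(\G,g)),\,g\bmod p\bigr)$ takes
at most $2^{\sigma^K+1+\sigma^7}$ values, which is at most $Q/4$ by~\eqref{eq:param}. A
number that is not $p$-paired is the only one with its value. So for every $p$, at most a
quarter of all $g$ are not $p$-paired. By Markov's inequality, at least half of all $g$
are $p$-paired with probability at least $1/2$, and $D$ accepts these.
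Lemma~\ref{lem:main} yields \SR.
\end{proof}

Lemmas~\ref{lem:kernel} and~\ref{lem:det}, together with Proposition~\ref{prop:sr}, prove
Theorem~\ref{thm:sparse}.

\section{Further results}\label{sec:further}

Theorem~\ref{thm:mbf} extends to several problems, most of which have no integer
variables at all. The proofs for this section are in Appendix~\ref{app:further}.

\begin{corollary}\label{cor:others}
Assume \textup{(H1)} or \textup{(H2)}. None of the following problems has a randomized
polynomial compression when parameterized by the number of variables plus the number of
constraints (or neurons).
\begin{enumerate}
\item \MBF with at most three nonzero coefficients in each row and each column of the
constraint matrix.
\item Linear complementarity: is there $u\ge0$ with $Mu+q\ge0$ and $u^T(Mu+q)=0$?
\item Quadratic programming: does a concave quadratic function take a value at most zero
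on a given polyhedron?
\item \sparse with the additional requirement $y\ge0$.
\item Does a given ReLU network with one hidden layer output a value at most zero on some
real input?
\end{enumerate}
\end{corollary}

By the fourth item, sign constraints are enough to destroy the kernelization of
Lemma~\ref{lem:kernel}. We also record the counting bound mentioned in the introduction.

\begin{proposition}\label{prop:count}
Over all instances of \MBF with $n$ variables and $m$ constraints, there are only
$2^{\Oh(nm(n+m))}$ different sets of feasible assignments to the binary variables.
\end{proposition}

In the cross-composition of~\cite{Kra13}, fixing a selector variable to $p$ gives a
program equivalent to the $p$-th of $t$ input instances. Suppose that a composition into
\MBF had this property, with the selector held in designated binary variables. It would
produce $2^t$ different feasible sets, and so it would need $n+m=\Omega(t^{1/3})$. No
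composition of this kind can therefore prove Theorem~\ref{thm:mbf}.

\section{Conclusion}

Under (H1) or (H2), long coefficients prevent polynomial kernels as soon as binary and
continuous variables occur together. This happens even though the feasible binary vectors
always have a short description. For sparse solutions of linear equations, the same
hypotheses make randomness necessary for kernelization, and it is also sufficient.

The main question left open is whether the assumption can be weakened, to Rudich's
conjecture for general circuits or even to \noncontainment. Our construction uses that
branching programs arithmetize with small degree, and we do not know how to avoid this.
It would also be interesting to separate randomized from deterministic kernelization by a
natural problem without large numbers.

\appendix

\section{Omitted proofs from Section~\ref{sec:prelim}}\label{app:prelim}

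\begin{proof}[Proof of Proposition~\ref{prop:sr}]
Let $C$ and the refuters $R$ be as in \SR.

\textbf{Random $k$-SAT.} We follow the reduction of~\cite{DS16}; see also~\cite{Vad17}.
A random formula is a list of independent clauses, each on $k$ distinct variables with
uniform signs. Fix any $k$, let $\nu$ be large, and put $\sigma=\nu^2$. Cut a formula
$\varphi$ with $\nu^{2C+1}$ clauses into $\sigma^C$ groups of $\nu$ clauses. The
conjunction of a group has $k\nu\le\sigma-2$ leaves, so it is computed by a branching
program of size $\sigma$. Choose $w$ uniformly. Let $F_i$ be the $i$-th group of $\varphi$
if $w_i=1$, and a fresh random group if $w_i=0$. Run $R$ on the resulting pair $(G,w)$.

If $s$ satisfies $\varphi$, then $G(s)=w$ unless $s$ satisfies a fresh group. This has
probability at most $\sigma^C(1-2^{-k})^\nu\le1/4$, so $R$ accepts with probability at
most $1/4$. If $\varphi$ is random, then $G$ is independent of $w$, and $R$ accepts with
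probability at least $9/10$. By Markov's inequality, at least $4/5$ of all formulas are
then accepted with probability at least $1/2$. Lemma~\ref{lem:sample} removes the random
choices. The exponent $2C+1$ does not depend on $k$, so (H1) is false.

\textbf{Truth tables.} For large $d$, let $\tau=\lfloor2^{d/(5C)}\rfloor\ge d$ and
$\sigma=\tau^5$, so that $\sigma^C\le2^d$. Describe a branching program of size $\tau$ by
a string $s$ with $3\lceil\log\tau\rceil$ bits per node. For $a\in\{0,1\}^d$, let $F_a(s)$
be the value of the described program on $a$, padded with zeros.

The function $F_a$ has a branching program with at most $8\tau^4+2\le\sigma$ nodes.
Indeed, replace each inner node by a decision tree that reads its description. Each exit
of the tree leads to the successor selected by $a$, or to the $0$-sink if the description
is invalid.

Let $G$ consist of the programs $F_a$ for the first $\sigma^C$ inputs $a$. Given a truth
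table, run $R$ on $G$ and the first $\sigma^C$ entries of the table. This circuit has size
$2^{\Oh(d)}$. It accepts at least $9/10$ of all tables, and none that has a formula with
at most $\tau-2$ leaves. So (H2) fails with $\varepsilon=1/(6C)$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:further}}\label{app:further}

After splitting equations, we may write an instance of \MBF as $A_1x+A_2y\le b$, with
$x\in\{0,1\}^{n_1}$ and real $y$.

\subsection{Proof of Corollary~\ref{cor:others}}

\begin{proof}
Each reduction below runs in polynomial time and increases the parameter polynomially, so
Theorem~\ref{thm:mbf} applies. Writing each real variable as a difference, we may assume
that the constraints include $y\ge0$.
\begin{enumerate}
\item We argue as in~\cite[Corollary~1]{Kra13}. Evaluate each row through a chain of
partial sums, and give each occurrence of a variable its own copy, linked to the previous
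copy by an equation. All new variables are real.
\item Take $u=(x,y,\lambda)$ with one variable $\lambda_i$ per row, and let
$Mu+q=(\mathbf 1-x,\ 0,\ b-A_1x-A_2y)$. In any solution, $x$ is binary and $(x,y)$ is
feasible. Conversely, a feasible $(x,y)$ gives a solution with $\lambda=0$.
\item Minimize $\sum_ix_i(1-x_i)$ subject to the constraints and $0\le x\le\mathbf 1$.
\item Add nonnegative slack variables, and let $N$ be the number of real and slack
variables. Use $N+1$ copies of each $x_i$ and of each $1-x_i$, and allow $n_1(N+1)+N$
nonzero entries. A solution meets this bound exactly when $x$ is binary.
\item Add up the violations $\max\{0,(A_1x+A_2y-b)_j\}$ of all rows and the terms
$|2x_i|+|2x_i-2|-|2x_i-1|-1$. The latter is twice the distance of $x_i$ from $\{0,1\}$.
The sum is nonnegative and vanishes exactly at feasible points. Each absolute value takes
two ReLU neurons.\qedhere
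\end{enumerate}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:count}}

\begin{proof}
Fix $n_1$ and $x$, and let $b'=b-A_1x$. By Farkas' lemma, $A_2y\le b'$ is infeasible if
and only if $\lambda^Tb'<0$ for an extreme ray $\lambda$ of the cone
$\{\lambda\ge0:\lambda^TA_2=0\}$. The support of such a ray is a minimal dependent set $T$
of rows of $A_2$. Choose $|T|-1$ columns that are independent on these rows. Up to a
common factor, the entries of $\lambda$ are the signed maximal minors of this submatrix,
and $\lambda^Tb'$ is the minor obtained by appending $b'$. So the signs of all minors of
$[A_2\mid b']$ determine whether $x$ is feasible.

Over all $x$, these minors are $2^{\Oh(n+m)}$ polynomials of degree at most $n+1$ in the
$\Oh(nm)$ coefficients of the instance. A list of $M$ real polynomials of degree at most
$d$ in $N$ variables has at most $(\Oh(dM))^N$ sign vectors~\cite{PR93,War68}. This gives
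the bound.
\end{proof}

\end{document}
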